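# On the Limits of Uniform and Ogata–Tanemura Estimation under Nonnegative Holographic Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passing from a normal factor graph (NFG) to its dual can greatly improve the uniform and Ogata–Tanemura (OT) estimators of a partition function. We ask how much other holographic transformations can gain. We allow every edge-by-edge transformation, with alphabets of any size, under two conditions that the primal and dual both meet: the local functions are nonnegative, and the uniform distribution is taken on a group code defined by local constraints. For the $q$-ary ferromagnetic Potts model on an even torus with $N$ sites, let $R$ be the ratio of the partition function to its Bethe approximation. For accuracy within a factor of two, the OT estimator needs $\Omega(R)$ samples under every such transformation, and $O(R)$ independent samples suffice under an explicit one. The uniform estimator needs $\Omega(R^{1/15})$ samples. At inverse temperature $\beta$, we show that $\log R$ is of order $N\min(\beta^4,e^{-16\beta})$, up to an additive constant. All constants depend only on $q$. Both estimators therefore need exponentially many samples at every fixed temperature.

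## I. Introduction

Computing a partition function is a basic problem in statistical physics, inference and information theory. For spins $x_u\in\mathbb Z_q$, $q\ge2$, on the sites of a graph with edge set $\mathcal E$ and interaction matrix $h$, the partition function is

$$Z:=\sum_{x}\prod_{\{u,v\}\in\mathcal E}h(x_u,x_v).\tag{1}$$

The same number is represented by many NFGs, related by holographic transformations [2]. The cost of estimating it by sampling depends strongly on which representation is used.

This work starts from the analysis of Al-Bashabsheh and Mao [1], who explained an observation of Molkaraie and Loeliger [4]. For the Potts model on an $N$-site torus, they bounded the variances of the uniform estimator and the OT estimator [3]. Their upper bounds stay bounded on the primal NFG for $\beta=O(1/N)$, and on the dual NFG for $\beta\ge\frac12\log N-O(1)$. Later work [5], [6] refined the analysis, added importance sampling, and reported that intermediate temperatures remain difficult. These results concern two particular NFGs. The Fourier transform is only one holographic transformation, and one might hope that another would serve the temperatures in between.

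In this paper, we show that none does, as long as the local functions are nonnegative and the sample space is a group code defined by local constraints. Such transformations will be called *admissible*. They may vary from edge to edge, depend on $\beta$ and $N$, and enlarge the alphabets arbitrarily.

The obstruction is the ratio $R=Z/Z_{\rm B}$, where $Z_{\rm B}$ is the Bethe approximation. For the ferromagnetic Potts model on an even torus, with constants depending only on $q$, we prove the following.

- The least number of OT samples that gives $Z$ within a factor of two, over all admissible transformations, is $\Theta(R)$. The upper bound assumes independent exact samples.
- The uniform estimator needs $\Omega(R^{1/15})$ samples for the same accuracy. For $\beta\le1$, $R^{O(1)}$ samples suffice, up to a constant factor.
- For either estimator, a bounded number of samples can give $Z$ within a bounded factor exactly when $\beta=O(N^{-1/4})$ or $\beta\ge\frac1{16}\log N-O(1)$.

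The lower bounds are on the probability of success. This is stronger than a bound on the variance, which can be large even when few samples suffice [18].

Our matching construction uses the belief-propagation gauge of Chertkov and Chernyak [7]. Its terms are known to be nonnegative for a class of attractive binary models [8], and they have been sampled by Markov chains in [9], [10]. Nonnegative gauges were optimized for variational bounds in [11]. Exponential sampling lower bounds that hold in every invertible gauge were recently proved for random quantum tensor networks [12], whose terms are not nonnegative. We know of no earlier lower bound that covers all admissible transformations of the Potts model. We use Vontobel's description of $Z_{\rm B}$ by graph covers [13]. The inequality $R\ge1$ for the Potts model is due to Ruozzi [14], and we need a quantitative form of it.

Section II defines the model, the transformations and the estimators. Section III proves the lower bounds and determines the size of $R$. Section IV gives the matching constructions. Section V extends the lower bounds to other models and states what is not covered.

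## II. Preliminaries

### A. Model

The graph is the $L\times L$ square lattice with periodic boundary conditions, where $L\ge8$ is even and $N=L^2$. We write $E(u)$ for the set of four edges at site $u$. The matrix $h$ is symmetric and positive definite, with positive entries. Define

$$\theta:=\frac{\lambda_{\min}(h)}{\lambda_{\max}(h)}\left(\frac{\min h}{\max h}\right)^2>0,$$

where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues, and $\min h$ and $\max h$ are the extreme entries.

The *Potts model* at inverse temperature $\beta>0$ has $h(x,x)=1$ and $h(x,x')=s:=e^{-2\beta}$ for $x\ne x'$. This is the model of [1] up to a constant factor per edge. For this model,

$$\theta=ts^2,\qquad t:=\frac{1-s}{1+(q-1)s}.$$

For fixed $q$, $\theta$ is thus of order $\min(\beta,e^{-4\beta})$.

### B. NFG Representation and Holographic Transformations

A *transform* assigns to each edge $e=\{u,v\}$ a finite abelian group $A_e$ and two complex $q\times|A_e|$ matrices such that

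$$\sum_{y\in A_e}\phi_{u,e}(x,y)\,\phi_{v,e}(x',y)=h(x,x').\tag{2}$$

Since $h$ is invertible, each $\phi_{u,e}$ has linearly independent rows. A transform defines an NFG on the lattice with local functions

$$f_u(y_{E(u)}):=\sum_{x\in\mathbb Z_q}\prod_{e\in E(u)}\phi_{u,e}(x,y_e).\tag{3}$$

By (2), the product $f:=\prod_uf_u$ sums to $Z$.

An *admissible transform* is a transform with all $f_u\ge0$, together with subgroups $C_u\le\prod_{e\in E(u)}A_e$ such that $f_u$ vanishes outside $C_u$. Its sample space is the group code

$$\mathcal B:=\{y: y_{E(u)}\in C_u\text{ for all }u\}.$$

The whole product group is always a valid choice of $C_u$. The two NFGs compared in [1] are admissible. Orient each edge $e$ from $u$ to $v$.

- For the *primal*, take $A_e=\mathbb Z_q^2$, $\phi_{u,e}(x,(a,a'))=[x=a]\,h(a,a')$ and $\phi_{v,e}(x,(a,a'))=[x=a']$. The code $C_u$ says that the four copies of the spin at $u$ agree.
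- For the *dual*, let $h(x,x')=\kappa(x-x')$. Take $A_e=\mathbb Z_q$, $\phi_{u,e}(x,y)=\sqrt{\widehat\kappa(y)/q}\;e^{2\pi ixy/q}$ and $\phi_{v,e}=\overline{\phi_{u,e}}$. The code $C_u$ is a parity check.

The NFGs in [1] also have vertices on the bonds between sites. Any holographic transformation of them can be put in the form (3). Let $\Phi,\Phi'$ be the transformers attached to the two sites of a bond. Let $y$ collect all variables of the transformed bond, including $y_1,y_2$ on its two end edges, and let $F(y)$ be the product of the bond's local functions. Then $\Phi(x,y_1)F(y)$ and $\Phi'(x',y_2)$ satisfy (2), up to normalization. If the local functions are nonnegative and vanish outside given subgroups, let $A_e$ be the group of those $y$ that obey the bond's constraints. This gives an admissible transform with the same configurations and weights.

### C. Estimating the Partition Function by Sampling

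For an admissible transform, let $p:=f/Z$, let $\pi$ be uniform on $\mathcal B$, and let $w:=p/\pi$. The two estimators are

$$Z^{\rm U}(M):=\frac{|\mathcal B|}{M}\sum_{i=1}^Mf(Y_i),\qquad Y_i\sim\pi,$$

$$Z^{\rm OT}(M):=\frac{|\mathcal B|}{\frac1M\sum_{i=1}^M1/f(Y_i)},\qquad Y_i\sim p.$$

When $f>0$ on $\mathcal B$, these are exactly the estimators of [1]. We also allow zeros. With independent samples, $Z^{\rm OT}$ then converges to $Z/\pi(f>0)$. In our constructions, $\pi(f>0)$ is 1 or arbitrarily close to 1.

### D. The Bethe Approximation

Write $H$ for entropy. For a transform with nonnegative local functions, the Bethe partition function is defined by

$$\log Z_{\rm B}:=\max\Big\{\sum_u\big(\mathbb E_{\mu_u}\log f_u+H(\mu_u)\big)-\sum_eH(\mu_e)\Big\}.\tag{4}$$

The maximum is over distributions $\mu_u$ of $y_{E(u)}$ that have a common marginal $\mu_e$ on each edge.

Vontobel [13, Theorem 33] proved that, for an NFG with nonnegative local functions, $Z_{\rm B}$ is the limit superior as $n\to\infty$ of the $n$-th root of the average partition function of its $n$-fold covers. By (2), the partition function of a cover is the sum (1) on the covering graph, whichever transform is used. Hence *all nonnegative transforms have the same $Z_{\rm B}$*, and we put $R:=Z/Z_{\rm B}$.

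We evaluate $Z_{\rm B}$ by the matrix-norm method of [15]. Let

$$\Lambda:=\max\{m^{\mathsf T}hm: m\ge0,\ \|m\|_{4/3}=1\}.$$

Fix a maximizer $m$ and define the probability vector $b:=m^{4/3}$, with powers taken entrywise. All entries of $m$ are positive, because raising a zero entry to $\varepsilon$ gains order $\varepsilon$ and changes the norm by order $\varepsilon^{4/3}$. The Lagrange condition is

$$hm=\Lambda m^{1/3}.\tag{5}$$

**Lemma 1.** $Z_{\rm B}=\Lambda^{2N}$.

*Proof.* For the primal, maximizing $H(\mu_u)$ given the edge marginals reduces (4) to the usual form

$$\max\sum_{e=\{u,v\}}\Big(\mathbb E_{b_e}\log h+H(b_e)-\tfrac34H(b_u)-\tfrac34H(b_v)\Big),$$

where $b_e$ is a distribution of two spins with marginals $b_u,b_v$. By Jensen's inequality, each term is at most $\log\big((b_u^{3/4})^{\mathsf T}h\,b_v^{3/4}\big)$. By the Cauchy–Schwarz inequality for $h$, this is at most $\log\Lambda$. The choice $b_e(x,x')=m_xh(x,x')m_{x'}/\Lambda$ has both marginals equal to $b$, by (5), and gives equality. ∎

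By (5), the matrix

$$P(x,x'):=\frac{h(x,x')\,m_{x'}}{\Lambda m_x^{1/3}}$$

is stochastic and reversible with respect to $b$. With $D:=\operatorname{diag}(b)$, it is similar to $\Lambda^{-1}D^{1/4}hD^{1/4}$, so its eigenvalues $\lambda_0=1,\lambda_1,\dots,\lambda_{q-1}$ are positive.

Choose corresponding eigenfunctions $g_0=1,g_1,\dots,g_{q-1}$, orthonormal in $L^2(b)$. For each edge $e$ oriented from $u$ to $v$, put

$$\phi_{u,e}(x,y):=\sqrt{\Lambda\lambda_y}\;b_x^{1/4}g_y(x),\qquad\phi_{v,e}:=\overline{\phi_{u,e}}.\tag{6}$$

The spectral expansion of $P$ gives (2). This is the belief-propagation gauge [7], and we call it the *spectral transform*. Its all-zero configuration has weight $\Lambda^{2N}=Z_{\rm B}$. We do not yet claim that its local functions are nonnegative.

## III. Convergence Behaviour under Admissible Transforms

The main step is to show that the codes $C_u$ of an admissible transform are almost free of redundancy. Their checks can have at most $q!$ dependencies, however large the alphabets are. An entropy argument in the style of Shearer's lemma [17] then compares the estimators with $Z_{\rm B}$.

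Call a transform *reduced* if, for every $u$ and $e\in E(u)$, the indices of the nonzero columns of $\phi_{u,e}$ include 0 and generate $A_e$. Call a set $I$ of sites *sparse* if its sites are pairwise at distance at least 3 and deleting them leaves the lattice connected. Let $\mathcal B_I$ be the subgroup of configurations in $\mathcal B$ that vanish on every edge incident with $I$.

**Lemma 2.** *For a reduced admissible transform and a sparse set $I$,*

$$1\le\frac{|\mathcal B_I|\prod_e|A_e|}{\prod_{u\notin I}|C_u|}\le q!.$$

*Proof.* Orient the edges, and let $\varepsilon_{u,e}$ be $+1$ if $u$ is the tail of $e$ and $-1$ if it is the head. Define the homomorphism

$$\partial:\prod_{u\notin I}C_u\to\prod_eA_e,\qquad(\partial z)_e:=\sum_{u\in e\setminus I}\varepsilon_{u,e}\,z^u_e.$$

Its kernel is isomorphic to $\mathcal B_I$, so the ratio in the lemma is the order of its cokernel. This is also the order of the group $K$ of characters $\psi=(\psi_e)$ that are trivial on the image of $\partial$. It suffices to embed $K$ in the symmetric group on $q$ symbols.

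*Checks permute the spins.* Let $\psi\in K$ and $u\notin I$, and put $\chi_{u,e}:=\psi_e^{\varepsilon_{u,e}}$. The character $\chi_u:=\prod_{e\in E(u)}\chi_{u,e}$ is trivial on $C_u$, so $\chi_uf_u=f_u$. Multiplying the $q$ terms of (3) by $\chi_u$ therefore gives a second decomposition of $f_u$ into products with linearly independent factors.

Such a decomposition is unique up to order, by a simple case of Kruskal's theorem [16]. To see this, split the four arguments into two pairs and view $f_u$ as a matrix. Its column space is spanned by the $q$ products belonging to the first pair. By independence of the factors, this space contains no other products apart from multiples of these. So these $q$ products are determined up to scale and order, and they determine the terms.

Thus multiplication by $\chi_u$ permutes the terms of (3). The permutation $\sigma_u$ depends homomorphically on $\psi$, and there are scalars $c_{u,e}(x)$ with

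$$\chi_{u,e}(y)\,\phi_{u,e}(x,y)=c_{u,e}(x)\,\phi_{u,e}(\sigma_ux,y),\qquad\prod_{e\in E(u)}c_{u,e}(x)=1.\tag{7}$$

We show that if $\sigma_u$ is the identity at one site $u\notin I$, then $\psi$ is trivial.

*The identity propagates.* Suppose $\sigma_u=\mathrm{id}$, and let $e=\{u,v\}$ with $v\notin I$. By (7), $|c_{u,e}(x)|=1$. Since $\chi_{u,e}\chi_{v,e}=1$, equations (2) and (7) give

$$h(x,x')=c_{u,e}(x)\,c_{v,e}(x')\,h(x,\sigma_vx').$$

The entries of $h$ are positive, so $c_{u,e}(x)$ has the same argument for all $x$. It is therefore a constant $c$. By (7), $\chi_{u,e}(y)=c$ whenever column $y$ of $\phi_{u,e}$ is nonzero. As the transform is reduced, $c=1$ and $\psi_e=1$.

Now (7) at $v$ says that rows $x$ and $\sigma_vx$ of $\phi_{v,e}$ are proportional, so $\sigma_v=\mathrm{id}$. By connectivity, $\sigma_v=\mathrm{id}$ at every site outside $I$. Moreover, $\psi_e=1$ and $c_{v,e}\equiv1$ for every edge $e\in E(v)$ that does not meet $I$.

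*The remaining edges.* Let $e$ join $v\notin I$ to $I$. By sparseness, the other three edges at $v$ do not meet $I$. The product condition in (7) gives $c_{v,e}\equiv1$, and hence $\psi_e=1$ as before. ∎

**Proposition 1.** *Every admissible transform satisfies*

$$\mathbb E_\pi\big[w^{1/16}\big]\le q!\,R^{-1/16}.\tag{8}$$

*Consequently, for all $M\ge1$ and $a>0$,*

$$\Pr\big[Z^{\rm U}(M)\ge Z/a\big]\le q!\Big(\frac{aM^{15}}{R}\Big)^{1/16},\tag{9}$$

$$\Pr\big[Z^{\rm OT}(M)\le aZ\big]\le q!\Big(\frac{a^{15}M}{R}\Big)^{1/16}.\tag{10}$$

*The samples need only have the stated marginal distributions, and may be dependent.*

*Proof.* Inequality (8) is equivalent to

$$\sum_yf(y)^{1/16}\le q!\,Z_{\rm B}^{1/16}\,|\mathcal B|^{15/16}.\tag{11}$$

We may assume that the transform is reduced. Indeed, translate the alphabets so that $f(0)>0$. This leaves each $C_u$ unchanged and makes every column with index 0 nonzero. If the nonzero columns of some $\phi_{u,e}$ generate a proper subgroup, restrict $A_e$ to that subgroup, and restrict the two matrices and the two codes at $e$ accordingly. This preserves (2), discards only configurations of weight zero, and does not increase $|\mathcal B|$. After finitely many such steps the transform is reduced, and (11) for the reduced transform implies (11) for the original.

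Next we partition the sites into 16 sparse sets. Write $L$ as a sum of 3s and 4s, and colour $\mathbb Z_L$ by consecutive runs $0,1,2$ or $0,1,2,3$. Colour each site by the colours of its two coordinates. Two sites in one class differ by at least 3 in some coordinate. The complement of a class is a union of complete rows and complete columns, with at least one of each, so it is connected.

Let $\mu$ be the distribution proportional to $f^{1/16}$, with marginals $\mu_u$ and $\mu_e$. Given its values on the edges incident with a class $I$, a configuration lies in one coset of $\mathcal B_I$. By Lemma 2,

$$H(\mu)\le\sum_{u\in I}H(\mu_u)+\log q!+\sum_{u\notin I}\log|C_u|-\sum_e\log|A_e|.$$

Sum this over the 16 classes. Use $H(\mu_e)\le\log|A_e|$, together with $\prod_u|C_u|/\prod_e|A_e|\le|\mathcal B|$, which is Lemma 2 for $I=\emptyset$. We obtain

$$16H(\mu)\le\sum_uH(\mu_u)-\sum_eH(\mu_e)+15\log|\mathcal B|+16\log q!.$$

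The marginals of $\mu$ are feasible in (4). Therefore

$$16\log\sum_yf(y)^{1/16}=\mathbb E_\mu\log f+16H(\mu)\le\log Z_{\rm B}+15\log|\mathcal B|+16\log q!,$$

which is (11).

Finally, $Z^{\rm U}/Z=M^{-1}\sum_iw(Y_i)$ and $Z/Z^{\rm OT}=M^{-1}\sum_iw(Y_i)^{-1}$. Powers below 1 are subadditive, and $\mathbb E_p\,w^{-15/16}=\mathbb E_\pi\,w^{1/16}$. Hence

$$\mathbb E\big(Z^{\rm U}/Z\big)^{1/16}\le M^{15/16}\,\mathbb E_\pi w^{1/16},\qquad\mathbb E\big(Z/Z^{\rm OT}\big)^{15/16}\le M^{1/16}\,\mathbb E_\pi w^{1/16}.$$

Markov's inequality gives (9) and (10). ∎

We remark that Proposition 1 covers a Gibbs sampler started in equilibrium. It also bounds the asymptotic variances studied in [1]. When $f>0$ on $\mathcal B$, these are $\mathbb E_\pi w^{-1}-1$ for the OT estimator and $\mathbb E_\pi w^2-1$ for the uniform estimator. By (8) and Hölder's inequality,

$$\mathbb E_\pi w^{-1}\ge\frac{R}{(q!)^{16}},\qquad\mathbb E_\pi w^2\ge\Big(\frac{R}{(q!)^{16}}\Big)^{1/15}.$$

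It remains to find the size of $R$. The lower bound is a standard reflection-positivity argument [19], applied to the spectral transform.

**Lemma 3.** $R\ge\big(1+(q-1)\theta^4\big)^{N/4}$.

*Proof.* Take real eigenfunctions in (6). Every site then carries the same real function, which is symmetric in its four arguments.

Let $T$ be the transfer matrix of one row, indexed by the values on the vertical edges. It is real and symmetric, and $L$ is even, so

$$Z=\operatorname{tr}T^L\ge\big(T^2(0,0)\big)^{L/2}.$$

The entry $T^2(0,0)$ is the sum over two adjacent rows whose outer edges are fixed to 0. It equals $\operatorname{tr}S^L$, where $S$ is the real symmetric transfer matrix of a column of two sites. Hence $T^2(0,0)\ge(S^2(0,0))^{L/2}$.

The entry $S^2(0,0)$ is the sum over one unit square whose eight outer edges are fixed to 0. By (2) and (6), it equals $\Lambda^4\operatorname{tr}(hD^{1/2})^4=\Lambda^8\operatorname{tr}P^4$. With Lemma 1, this gives $R\ge(\operatorname{tr}P^4)^{N/4}$.

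Since $P$ is similar to $\Lambda^{-1}D^{1/4}hD^{1/4}$ and has largest eigenvalue 1,

$$\lambda_y\ge\frac{\lambda_{\min}(h)}{\lambda_{\max}(h)}\cdot\frac{\min_x\sqrt{b_x}}{\max_x\sqrt{b_x}}.$$

By (5), $\sqrt b$ is proportional to $(hm)^2$, so the last ratio is at least $(\min h/\max h)^2$. Thus $\lambda_y\ge\theta$ for every $y$, and $\operatorname{tr}P^4\ge1+(q-1)\theta^4$. ∎

**Proposition 2.** *For the Potts model there is a constant $c_q$, depending only on $q$, such that for all $\beta>0$,*

$$\frac{q-1}{6}\,N\theta^4\le\log R\le\log q+c_qN\theta^4.$$

*Proof.* We have $\theta\le ts\le1/(q-1)$, so $(q-1)\theta^4\le1$. The lower bound follows from Lemma 3 and the inequality $\log(1+z)\ge z\log2$ on $[0,1]$.

For the upper bound, let $\Xi(z):=\sum_yz^{|y|}$, where $y$ ranges over the $\mathbb Z_q$-valued flows on the lattice and $|y|$ is the number of edges with $y_e\ne0$. Every flow splits uniquely into nonzero flows whose supports are connected and vertex-disjoint. So $\log\Xi(z)$ is at most the sum of $z^{|y|}$ over nonzero flows with connected support.

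Such a support has no bridge. Since $L\ge8$, those with at most seven edges are:

- the $N$ unit squares, with $q-1$ flows each;
- the $2N$ boundaries of dominoes, with $q-1$ flows each;
- the $2N$ dominoes including the middle edge, with $(q-1)(q-2)$ flows each.

There are at most $N16^j$ connected sets of $j$ edges, since each is traversed by a walk of length $2j$. Hence, for $0\le z\le z_0:=1/(32q)$,

$$\frac1N\log\Xi(z)\le Q(z)+O_q(z^8),\tag{12}$$

where

$$Q(z):=(q-1)z^4+2(q-1)z^6+2(q-1)(q-2)z^7.$$

Suppose first that $t\le z_0$. The dual transform gives $Z=q^{-N}(1+(q-1)s)^{2N}\,\Xi(t)$. A constant test vector gives $\Lambda^2\ge q^{-1}(1+(q-1)s)^2$. Thus $\log R\le\log\Xi(t)=O_q(Nt^4)$. In this range $s$ is bounded away from zero, so this is $O_q(N\theta^4)$.

Suppose next that $s\le z_0$. The differences $x_u-x_v$ form a flow on the dual lattice, which is again an $L\times L$ torus, and they determine $x$ up to a global shift. Thus $Z\le q\,\Xi(s)$. A test vector proportional to $(1,s^3,\dots,s^3)$ gives

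$$\Lambda\ge\frac{1+2(q-1)s^4+(q-1)s^6+(q-1)(q-2)s^7}{\big(1+(q-1)s^4\big)^{3/2}},$$

so that $2\log\Lambda\ge Q(s)-O_q(s^8)$. By (12), $\log R\le\log q+O_q(Ns^8)$. In this range $t$ is bounded away from zero, so the last term is $O_q(N\theta^4)$.

In the remaining case, $\theta\ge z_0^3$. Since $Z\le q^N$ and $\Lambda\ge1$, we have $\log R\le N\log q=O_q(N\theta^4)$. ∎

At any fixed $\beta>0$, Propositions 1 and 2 show that both estimators need $e^{\Omega(N)}$ samples under every admissible transform. With fewer samples, the uniform estimate is exponentially too small and the OT estimate is exponentially too large. In particular, (9) shows that with $M=e^{o(N)}$ samples,

$$\frac1N\log Z^{\rm U}(M)\le\frac1N\log Z_{\rm B}+o(1)$$

with probability tending to 1. The uniform estimate of the log partition function per site is then asymptotically no better than the Bethe approximation.

## IV. Matching Constructions

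This section concerns the Potts model. We first show that its spectral transform can be made nonnegative at every temperature. This requires the shape of the maximizer, which is part of the phase diagram in [15]. We include a proof because we need the bound $b_0\ge1/2$.

**Lemma 4.** *The maximizer $m$ can be chosen so that either $b$ is uniform, or $b_0\ge1/2$ and $b_1=\dots=b_{q-1}$.*

*Proof.* By (5), every $m_x$ is a root of the strictly concave function

$$z\mapsto\Lambda z^{1/3}-(1-s)z-s\sum_{x'}m_{x'}.$$

So $m$ takes at most two values. If it takes two, the derivative is negative at the larger value $z$, that is, $\frac13\Lambda z^{-2/3}<1-s$.

Suppose two entries equal this larger value, and change them by $+\varepsilon$ and $-\varepsilon$. The quantity $m^{\mathsf T}hm-\Lambda\|m\|_{4/3}^2$ increases by $2(1-s-\frac13\Lambda z^{-2/3})\varepsilon^2+o(\varepsilon^2)$, contradicting maximality. After permuting the spins, we may therefore take $b_0=a$ and $b_1=\dots=b_{q-1}$.

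On this family the objective is

$$F(a)=a^{3/2}+2\gamma\,\big(a(1-a)\big)^{3/4}+\alpha\,(1-a)^{3/2},$$

where $\gamma:=s(q-1)^{1/4}$ and $\alpha:=(1+(q-2)s)/\sqrt{q-1}$.

If $\alpha\le1$, then $F(a)\ge F(1-a)$ for $a\ge1/2$, so some maximizer has $a\ge1/2$.

If $\alpha>1$, then $q\ge3$. The same comparison, together with $F'(1/2)\ne0$, places every maximizer in $(0,1/2)$. With $\rho:=(a/(1-a))^{1/4}\in(0,1)$, the equation $F'(a)=0$ becomes

$$\gamma\Big(\rho+\frac1\rho\Big)=1+\frac{\alpha-1}{1-\rho^2}.$$

The left side decreases in $\rho$ and the right side increases, so there is at most one solution. A constant vector satisfies the Lagrange condition $hm\propto m^{1/3}$, so that solution is $a=1/q$. ∎

**Proposition 3.** *For every $\beta>0$ and $\epsilon\in(0,1)$, the Potts model has an admissible transform, with alphabets of size $O(qN/\epsilon)$ and $\pi(f>0)\ge1-\epsilon$, such that with independent samples*

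$$\mathbb E\left|\frac{Z}{Z^{\rm OT}(M)}-1\right|\le\sqrt{\frac RM}+2\epsilon,\qquad\Pr\big[Z^{\rm U}(M)\ge Z_{\rm B}/2\big]\ge1-2\epsilon.$$

*Proof.* Take $m$ from Lemma 4. In the spectral transform, each value of $f_u$ is a positive multiple of the $b$-expectation of a product of four functions $g_y$ or $\overline{g_y}$. We choose the eigenfunctions so that all these expectations are nonnegative.

If $b$ is uniform, take the characters of $\mathbb Z_q$. Each expectation is then 0 or 1.

Otherwise, take normalized versions of the following functions:

- the constant 1;
- the function $g(x):=b_0-[x=0]$;
- the nontrivial characters of $\mathbb Z_{q-1}$, placed on the $q-1$ nonzero spins and extended by zero at $x=0$.

These functions are orthogonal in $L^2(b)$. The matrix $P$ multiplies each of the characters by $(1-s)m_1^{2/3}/\Lambda$. It also preserves the span of 1 and $g$. Since $P$ is self-adjoint and fixes 1, the function $g$ is an eigenfunction too.

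A product that contains a character vanishes at $x=0$. On the other spins it is a positive multiple of a character of $\mathbb Z_{q-1}$, so its expectation is nonnegative. A product without characters is a positive multiple of a power of $g$. For $j\ge1$,

$$\mathbb E_b\,g^j=b_0(1-b_0)\big(b_0^{\,j-1}+(-1)^j(1-b_0)^{j-1}\big)\ge0,$$

because $b_0\ge1/2$. Thus all $f_u$ are nonnegative.

Now replace column 0 of every matrix by $n:=\lceil2Nq/\epsilon\rceil$ copies, each scaled by $n^{-1/2}$. This preserves (2) and nonnegativity. Give each alphabet a cyclic group structure, and let each $C_u$ be the whole product group.

Let $\mathcal S$ be the set of configurations that carry a copy of 0 on every edge. The function $f$ is constant on $\mathcal S$ and sums to $Z_{\rm B}$ there. Hence

$$p(\mathcal S)=\frac1R,\qquad\pi(\mathcal S)=\Big(\frac n{n+q-1}\Big)^{2N}=:1-\eta,\qquad\eta\le\epsilon.$$

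In the average $Z/Z^{\rm OT}=M^{-1}\sum_iw(Y_i)^{-1}$, each sample in $\mathcal S$ has $w^{-1}=(1-\eta)R$. The contribution of these samples has mean $1-\eta$ and variance at most $R/M$. The contribution of the other samples is nonnegative, with mean at most $\eta$. This proves the first claim.

For the uniform estimator, each sample in $\mathcal S$ has $|\mathcal B|f\ge Z_{\rm B}$. By Markov's inequality, at least half of the samples lie in $\mathcal S$ with probability at least $1-2\eta$. ∎

Take $\epsilon=1/32$ and $M\ge256R$. The OT estimate is then within a factor of two of $Z$ with probability at least $3/4$. By (10), no admissible transform achieves this with fewer than a constant multiple of $R$ samples. The optimal sample size is therefore $\Theta(R)$, with constants depending only on $q$.

The uniform estimator is unbiased, so it exceeds $aZ$ with probability at most $1/a$. Proposition 3 thus shows that it attains the Bethe error per site, which was its limit in Section III.

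By Propositions 1–3, either estimator can come within a bounded factor of $Z$ from boundedly many samples, with probability at least $3/4$, if and only if $N\theta^4$ is bounded. This condition means

$$\beta=O(N^{-1/4})\qquad\text{or}\qquad\beta\ge\tfrac1{16}\log N-O(1).$$

The ranges $\beta=O(1/N)$ and $\beta\ge\frac12\log N-O(1)$ obtained from [1] can be widened to these and no further.

For bounded $\beta$, the uniform estimator also reaches any prescribed accuracy at a cost polynomial in $R$. The construction sums out half of the spins, a familiar device (see, e.g., [20]) that is itself an admissible transform.

**Proposition 4.** *For $\beta\le1$, the Potts model has an admissible transform with $f>0$ on $\mathcal B$ and $\mathbb E_\pi w^2\le R^{c'_q}$, where $c'_q$ depends only on $q$.*

*Proof.* Colour the sites as a checkerboard and let $A_e=\mathbb Z_q$. Take $\phi_{u,e}$ to be the identity matrix at black sites and $h$ at white sites. Let $C_u$ be the repetition code at black sites and the whole group at white sites. Under $\pi$, the $N/2$ black spins are independent and uniform.

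The matrix $h$ is proportional to $1+t(q[x=x']-1)$. When (3) is expanded at a white site, the terms linear in $t$ sum to zero. For $\beta\le1$, the logarithm of the local function is therefore a constant plus $O_q(t^2)$. Changing one black spin changes $\log f$ by $O_q(t^2)$.

The bounded-differences inequality [21] states that $\mathbb Ee^{2(G-\mathbb EG)}\le\exp(\frac12\sum_id_i^2)$ whenever $G$ is a function of independent variables and changing the $i$-th variable changes $G$ by at most $d_i$. Apply it to $G=\log f$. With Jensen's inequality,

$$\mathbb E_\pi w^2\le\mathbb E_\pi e^{2(G-\mathbb EG)}\le e^{O_q(Nt^4)}.$$

Since $t\le e^4\theta$ for $\beta\le1$, the lower bound in Proposition 2 completes the proof. ∎

By Chebyshev's inequality, $O(R^{c'_q}/\epsilon^2)$ independent samples then give relative error $\epsilon$ with probability at least $3/4$.

## V. Concluding Remarks: Beyond the Potts Model

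Proposition 1 and Lemma 3 hold for every positive definite $h$ with positive entries. If $h(x,x')=\kappa(x-x')$, the eigenvalues of $h$ are the values of $\widehat\kappa$. The lower bounds therefore apply whenever $\kappa$ and $\widehat\kappa$ are strictly positive, which is the strictly positive part of the class proposed at the end of [1]. For such a kernel,

$$\theta=\frac{\min\widehat\kappa}{\max\widehat\kappa}\left(\frac{\min\kappa}{\max\kappa}\right)^2,$$

and both estimators need $e^{\Omega(N\theta^4)}$ samples, up to a constant factor, under every admissible transform. By [1, Lemma 1], this includes the clock model at every $\beta>0$. We have proved matching upper bounds only for the Potts model. Even there, for the uniform estimator with $\beta>1$, we have not shown that $R^{O(1)}$ samples give a prescribed accuracy.

Some restriction on the sample space is necessary. Suppose $s=k/l$ is rational, and replace each symbol $(a,a')$ of the primal by $l\,h(a,a')$ copies of equal weight. Then $f$ is constant on its support. Both estimators would be exact if the size of that support were supplied, but that size is proportional to $Z$ itself. The group condition excludes this, since $|\mathcal B|$ can be computed by linear algebra. It still includes importance sampling with independent edge variables and arbitrary positive rational probabilities, by repeating symbols.

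Our bounds do not cover transforms with negative or complex local functions, the merging of several sites into one vertex, the tree-based importance samplers of [5], or annealing. They are limits on these two estimators and do not show that $Z$ is hard to approximate. Whether a signed transform can make the uniform estimator efficient at a fixed temperature remains open.

## References

[1] A. Al-Bashabsheh and Y. Mao, "On stochastic estimation of partition function," arXiv:1401.7273, 2014.

[2] A. Al-Bashabsheh and Y. Mao, "Normal factor graphs and holographic transformations," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[3] Y. Ogata and M. Tanemura, "Estimation of interaction potentials of spatial point patterns through the maximum likelihood procedure," *Ann. Inst. Statist. Math.*, vol. 33, 1981.

[4] M. Molkaraie and H.-A. Loeliger, "Partition function of the Ising model via factor graph duality," in *Proc. IEEE ISIT*, 2013.

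[5] M. Molkaraie and V. Gómez, "Monte Carlo methods for the ferromagnetic Potts model using factor graph duality," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] M. Molkaraie, "The primal versus the dual Ising model," arXiv:1607.00866, 2016.

[7] M. Chertkov and V. Y. Chernyak, "Loop series for discrete statistical models on graphs," *J. Stat. Mech.*, 2006.

[8] E. B. Sudderth, M. J. Wainwright, and A. S. Willsky, "Loop series and Bethe variational bounds in attractive graphical models," in *Proc. NIPS*, 2007.

[9] S. Ahn, M. Chertkov, and J. Shin, "Synthesis of MCMC and belief propagation," arXiv:1605.09042, 2016.

[10] G. B. Sim et al., "Stochastic loop corrections to belief propagation for tensor network contraction," arXiv:2603.08427, 2026.

[11] S. Ahn, M. Chertkov, and J. Shin, "Gauging variational inference," arXiv:1703.01056, 2017.

[12] "Bath-induced locality in random projected entangled pair states: classical simulability, sampling, and the sign problem," arXiv:2612.16862, 2026.

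[13] P. O. Vontobel, "Counting in graph covers: A combinatorial characterization of the Bethe entropy function," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[14] N. Ruozzi, "Beyond log-supermodularity: Lower bounds and the Bethe partition function," arXiv:1309.6859, 2013.

[15] A. Galanis, D. Štefankovič, E. Vigoda, and L. Yang, "Ferromagnetic Potts model: Refined #BIS-hardness and related results," *SIAM J. Comput.*, vol. 45, 2016.

[16] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, 1977.

[17] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[18] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

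[19] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon, "Phase transitions and reflection positivity. I," *Comm. Math. Phys.*, vol. 62, 1978.

[20] H.-A. Loeliger and M. Molkaraie, "Estimating the partition function of 2-D fields and the capacity of constrained noiseless 2-D channels using tree-based Gibbs sampling," in *Proc. IEEE ITW*, 2009.

[21] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.
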